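# Confidence estimation of Gaussian covariances under linear restrictions: a general lower bound attained by local stationarity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M10; Secondary 62G15, 62H12.

*Key words and phrases.* covariance function, confidence intervals, linear covariance models, local stationarity, lower bounds.

## Abstract

We study confidence intervals based on one observation of a zero mean Gaussian vector whose covariance matrix is restricted only through $p$ linear functionals. We show that these functionals can be held fixed while the data imitate a random change of scale of relative size $p^{-1/4}$. Suppose that the model is closed under scaling and that the target is a function of the $p$ functionals, homogeneous of degree one. Then every uniformly valid interval of fixed level above $1/2$ has relative length at least of order $p^{-1/4}$, in the locally minimax sense, at every point of the model and in every dimension.

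This order is attained under local stationarity. Let the covariances of $n$ observations at lags below $m$ be constant in time up to a known relative error $\delta$, with no assumption on the other lags. We construct finite sample intervals for the covariances at lags $k<m$, $k\le n/2$. Over covariance matrices with eigenvalues in $[1/2,2]$, their expected length has the optimal order $(nm)^{-1/4}+\delta$.

## 1 Introduction

Let $X=(X_0,\dots,X_{n-1})^\top$ be a zero mean Gaussian vector with covariance matrix $V=(r_{s,t})$. The empirical covariance and its expectation are

$$
\widehat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k},\qquad \overline r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}r_{s,s+k}.
$$

Although $\overline r_k$ involves one diagonal of $V$, the variance of $\widehat r_k$ involves the whole matrix. A confidence statement about a short lag therefore requires some information about all the other lags.

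Giurcanu and Spokoiny (2002) obtained nonasymptotic intervals of length $n^{-1/2}$ for processes that are close to stationary at every lag. Their critical values depend on bounds for the decay of the covariances, and these bounds are not estimated. Later work covers non-Gaussian data, many lags at once and long memory; see Xiao and Wu (2014), Kley, Preuß and Fryzlewicz (2019), Zhang, Paparoditis and Politis (2024), and Zhai, Kolar and Wu (2026). These results also impose quantitative conditions on the dependence between distant observations, as does the usual theory of local stationarity (Dahlhaus, 1997).

This paper asks how much has to be assumed about $V$ to obtain an interval of a given length. We measure an assumption by the number $p$ of linear functionals of $V$ that it involves. For example, a linear covariance model in the sense of Anderson (1973) involves as many functionals as it has restrictions. An arbitrary assumption about the lags below $m$ involves at most $nm$.

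Our main result, Theorem 3.1, is a lower bound of order $p^{-1/4}$ in terms of this number alone. It applies whenever the target is a function of the same functionals and varies along a suitable segment in the model, for instance under a change of scale. It holds in a shrinking neighbourhood of any such point, including white noise. In these models an interval of relative length $n^{-1/2}$ requires assumptions on a fixed proportion of the $n(n+1)/2$ degrees of freedom of $V$.

We then show that the bound is sharp for every $p\le n^2$. Suppose that all windows of $m$ consecutive observations have the same distribution, and assume nothing else. Then uniformly valid intervals exist whose length is of order $(nm)^{-1/4}$ whenever the operator norm of $V$ is bounded. This is the geometric mean of the rate $n^{-1/2}$ of the whole sample and the rate $m^{-1/2}$ of one window. For the variance, even a parametric model for the windows with an unknown scale cannot improve this order.

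Limits on uniformly valid inference go back to Bahadur and Savage (1956). Li (1989) and Low (1997) treat nonparametric curve estimation, and Pötscher (2002) treats the spectral density at zero. The exponent $1/4$ is suggested by a theorem of Barvinok (1995) and Pataki (1998): any $p$ linear functionals of a covariance matrix can be reproduced by a covariance matrix of rank at most $\sqrt{2p}$. Their theorem does not say whether the data would reveal such a matrix, and that is the question decided by a lower bound at white noise. Eldan (2011) proves indistinguishability of certain random covariance matrices in a different estimation problem. Our construction is a matrix random walk confined to the restrictions, an idea borrowed from the constrained walks of Lovett and Meka (2015). We analyse it by Lindeberg's replacement method. We are not aware of an earlier lower bound valid for arbitrary linear restrictions.

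The upper bound is related to the observation of Efron (2007) that correlation can change the apparent variance of many normal statistics; see also Azriel and Schwartzman (2015). Sun and Stephens (2018) note that this distortion has a non-Gaussian shape. We combine fourth order moment identities with a small ball inequality for polynomials (Carbery and Wright, 2001; Nazarov, Sodin and Volberg, 2001).

Section 2 contains the comparison of Gaussian mixtures, and Section 3 derives the lower bound. Section 4 introduces a variance estimator for locally stationary data. Section 5 gives the intervals and their optimality. All proofs are in Section 6.

## 2 Some properties of Gaussian mixtures under linear restrictions

We write $\boldsymbol P_V$ for the law $N(0,V)$, and $V\succeq0$ if $V$ is positive semidefinite. The operator and Frobenius norms are $\|\cdot\|_\infty$ and $\|\cdot\|_F$. For probability measures, $\|P-P'\|=\sup_A|P(A)-P'(A)|$. If $W$ is a random covariance matrix, $\boldsymbol E\boldsymbol P_W$ denotes the corresponding mixture.

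**Theorem 2.1.** *Let $D\succeq0$ and let $H_1,\dots,H_p$ be symmetric $n\times n$ matrices, $p\ge1$. Let $\tau>0$ and $\log S\sim N(-\tau/2,\tau)$. There is a random matrix $W\succeq0$, taking finitely many values, such that*

$$
\operatorname{tr}(H_iW)=\operatorname{tr}(H_iD),\qquad i=1,\dots,p,
$$

*for every value of $W$, and*

$$
\big\|\boldsymbol E\boldsymbol P_W-\boldsymbol E\boldsymbol P_{SD}\big\|\le\frac{\tau\sqrt p}{3}.\tag{2.1}
$$

In the second mixture all $p$ functionals are multiplied by $S$, which fluctuates by about $\sqrt\tau$. In the first mixture none of them moves. The two are nearly indistinguishable as long as $\sqrt\tau$ is a small multiple of $p^{-1/4}$. The bound does not depend on $n$, on $D$ or on the matrices $H_i$.

*Remark 2.1.* The proof rests on a simple identity. To second order, a centred perturbation $hB$ of the identity matrix affects the characteristic function of the mixture only through the polynomial $\boldsymbol E(\xi^\top B\xi)^2$. This polynomial is $|\xi|^4$ when $B$ is isotropic in the space of symmetric matrices. It is also $|\xi|^4$ when $B=\pm I$. Removing $p$ directions from the isotropic perturbation changes its coefficient tensor by at most $\sqrt p$ in Euclidean norm.

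## 3 Lower bound for the length of a confidence interval

A model $\mathcal M$ is a set of covariance matrices, and a target $\theta$ is a real function on $\mathcal M$. An interval $\mathcal C=\mathcal C(X)$, possibly randomized, has *level $1-\alpha$ on $\mathcal M$* if

$$
\boldsymbol P_V\big(\theta(V)\in\mathcal C\big)\ge1-\alpha\qquad\text{for all }V\in\mathcal M.
$$

Its length is denoted by $|\mathcal C|$. We say that $(\mathcal M,\theta)$ is *determined by $p$ functionals* if

$$
\mathcal M=\{V\succeq0:\Lambda(V)\in\Theta\},\qquad\theta(V)=\psi(\Lambda(V)),
$$

where $\Lambda$ is a linear map into $\mathbb R^p$. The set $\Theta$ and the function $\psi$ are arbitrary. A linear model with $p-1$ restrictions and a linear target is an example.

**Theorem 3.1.** *Let $(\mathcal M,\theta)$ be determined by $p$ functionals. Let $0\preceq D\preceq V_0$ and $V_u=V_0+uD$. Suppose that for some $b\ge0$*

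$$
V_u\in\mathcal M,\qquad|\theta(V_u)-\theta(V_0)|\ge b|u|\qquad\text{for all }|u|\le1/2.
$$

*Then for every interval $\mathcal C$ of level $1-\alpha$ on $\mathcal M$ and every $\gamma\in(0,1)$, there is $u$ with $|u|\le p^{-1/4}/2$ such that*

$$
\boldsymbol P_{V_u}\Big(|\mathcal C|\ge\frac{\gamma^{3/2}}{7}\,b\,p^{-1/4}\Big)\ge1-2\alpha-\gamma.\tag{3.1}
$$

*Remark 3.1.* Suppose that $\mathcal M$ is closed under multiplication by positive numbers and that $\theta(cV)=c\theta(V)$. The theorem then applies at every $V_0\in\mathcal M$, with $D=V_0$ and $b=|\theta(V_0)|$. If moreover $\mathcal C(cX)=c^2\mathcal C(X)$, then (3.1) holds at $V_0$ itself, with the threshold multiplied by $2/3$.

For instance, assume that any $m$ consecutive observations are independent $N(0,\sigma^2)$ variables, with $\sigma^2$ unknown. An interval for $\sigma^2$ still has relative length at least of order $(nm)^{-1/4}$ in the worst case over white noises near any given one.

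The freedom in the choice of $D$ allows us to treat targets that vanish at $V_0$, such as the covariances of white noise.

**Corollary 3.2.** *Let $\mathcal M$ be defined by an arbitrary condition on the entries $r_{s,t}$ with $|s-t|<m$, and let it contain all positive semidefinite Toeplitz matrices. Let $\theta$ be $\overline r_k$ or $r_{s,s+k}$, and let $\mathcal C$ have level $1-\alpha$ on $\mathcal M$. For every Toeplitz matrix $V_0\succeq\mu I$, $\mu>0$, and every $\gamma\in(0,1)$, there is a Toeplitz matrix $V$ with $\|V-V_0\|_\infty\le\mu(nm)^{-1/4}/2$ such that*

$$
\boldsymbol P_V\Big(|\mathcal C|\ge\frac{\gamma^{3/2}}{34}\,\mu\,(nm)^{-1/4}\Big)\ge1-2\alpha-\gamma.
$$

*Remark 3.2.* A known bound on $\max_s\sum_t|r_{s,t}|$, as used by Giurcanu and Spokoiny (2002), involves every entry of $V$. Their intervals of length $n^{-1/2}$ are therefore consistent with Theorem 3.1. Corollary 3.2 shows that such a bound cannot be replaced by a data-driven one at no cost if stationarity is assumed only at lags below $m=o(n)$.

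## 4 Estimation of the variance in the locally stationary case

For $1\le m\le n$ and $0\le\delta\le1$, define

$$
\mathcal M(m,\delta)=\big\{V\succeq0:\ |r_{s,s+k}-\overline r_k|\le\delta\,\overline r_0\ \text{ for }0\le k<m,\ 0\le s<n-k\big\}.
$$

The number $\delta$ plays the role of the departure from stationarity in Giurcanu and Spokoiny (2002), but it concerns only lags below $m$. The model $\mathcal M(1,0)$ consists of all covariance matrices with constant diagonal, and $\mathcal M(n,0)$ consists of the stationary ones. No decay of correlations is assumed. We put $\overline r_{-k}=\overline r_k$ and

$$
\varrho=\|V\|_F/n,\qquad\Delta=\delta\,\overline r_0 .
$$

Since $\operatorname{Var}(\widehat r_k)\le8\varrho^2$ for $k\le n/2$, it suffices to bound $\varrho$ and $\Delta$ from the data.

Set

$$
L=\lfloor(m-1)/8\rfloor,\qquad w=2L+1,\qquad Z=\sum_{|a|\le L}(n-|a|),\qquad J=\{2L,\dots,n-1-2L\}.
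$$

Define two sets of probability weights by

$$
K_a=\frac{n-|a|}{Z}\quad(|a|\le L),\qquad\mu_s=\frac{\#\{t:0\le t<n,\ |t-s|\le L\}}{Z}.
$$

We use the statistics

$$
\widetilde r=\sum_s\mu_sX_s^2,\qquad T=\frac1Z\sum_{|s-t|\le L}X_s^2X_t^2,
$$

$$
R=\frac1{|J|}\sum_{s\in J}\sum_{|a|,|b|\le L}K_aK_b\Big(X_sX_{s+a}X_{s+b}X_{s+a+b}-\tfrac12X_s^2X_{s+a+b}X_{s+a-b}+\tfrac16X_{s+a+b}^3X_{s+a-b}\Big).
$$

The variance estimator is given by

$$
Q=\widetilde r^{\,2}-T+R,\qquad\widetilde\sigma^2=\big|4Q+1330\,\delta^2\widehat r_0^{\,2}\big|.\tag{4.1}
$$

When $\delta=0$, the difference $T-R$ is unbiased for $\overline r_0^{\,2}$ and uses only products of nearby observations. Hence $Q$ is exactly unbiased for $\operatorname{Var}(\widetilde r)$, whatever the dependence at long lags. For $m=1$ it reduces to $\widehat r_0^{\,2}-(3n)^{-1}\sum_sX_s^4$.

**Proposition 4.1.** *For every $V\in\mathcal M(m,\delta)$,*

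$$
\varrho^2/2\le\operatorname{Var}(\widetilde r)\le3\varrho^2,\qquad\big|\boldsymbol EQ-\operatorname{Var}(\widetilde r)\big|\le8\Delta^2+18\Delta\varrho.
$$

The estimator need not be consistent in relative terms. For coverage we only need that it is rarely much too small.

**Proposition 4.2.** *For every $V\in\mathcal M(m,\delta)$ and $\varepsilon>0$,*

$$
\boldsymbol P_V\big(\widetilde\sigma^2<\varepsilon(\varrho^2+\Delta^2)\big)\le9\,\varepsilon^{1/4}.
$$

The next result bounds its size under weak dependence. Here and below $C$ denotes an absolute constant whose value may change.

**Proposition 4.3.** *If $V\in\mathcal M(m,\delta)$ and $\|V\|_\infty\le M$, then*

$$
\boldsymbol E\,\widetilde\sigma^2\le CM^2\big((nm)^{-1/2}+\delta^2\big).
$$

## 5 Confidence intervals for the covariance function

The intervals depend on $m$, $\delta$ and the level. They do not depend on $M$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$, let $\mathcal K$ be a nonempty set of lags in $[0,n/2]$, and put*

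$$
\lambda=9\,(18/\alpha)^2\log(6|\mathcal K|/\alpha).
$$

*For every $V\in\mathcal M(m,\delta)$, with probability at least $1-\alpha$, the following inequalities hold simultaneously:*

$$
|\widehat r_k-\overline r_k|\le\lambda\widetilde\sigma\quad(k\in\mathcal K),\qquad|\widehat r_k-r_{s,s+k}|\le\lambda\widetilde\sigma\quad(k\in\mathcal K,\ k<m,\ 0\le s<n-k).
$$

*If $\|V\|_\infty\le M$, the expected length of these intervals is at most $C\lambda M\big((nm)^{-1/4}+\delta\big)$.*

To state optimality, let $\mathcal B$ be the set of $V\in\mathcal M(m,\delta)$ with eigenvalues in $[1/2,2]$. Define

$$
\ell(\theta)=\inf_{\mathcal C}\ \sup_{V\in\mathcal B}\boldsymbol E_V|\mathcal C|,
$$

where the infimum is over intervals for $\theta$ of level $1-\alpha$ on all of $\mathcal M(m,\delta)$. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $\alpha$.

**Theorem 5.2.** *Let $0<\alpha<1/2$, $1\le m\le n$, $0\le\delta\le1$ and $0\le k\le n/2$.*

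*(i) If $k<m$ and $0\le s<n-k$, then $\ell(r_{s,s+k})\asymp(nm)^{-1/4}+\delta$.*

*(ii) If $\delta\le(nm)^{-1/4}$, then $\ell(\overline r_k)\asymp(nm)^{-1/4}$.*

*In both cases the interval of Theorem 5.1 with $\mathcal K=\{k\}$ attains this order.*

**Corollary 5.3.** *For every $1\le p\le n^2$ there are a linear model $\mathcal M\ni I$ and a linear target with $\theta(I)=1$, determined by $p$ functionals, with the following property. For each $\alpha\in(0,1)$, some interval of level $1-\alpha$ on $\mathcal M$ has expected length at most $C_\alpha p^{-1/4}$ at all $V\in\mathcal M$ with $\|V\|_\infty\le2$. Thus the order in Theorem 3.1 cannot be improved.*

*Remark 5.1.* The constants are explicit but too large for numerical use, and Theorem 5.2 concerns a fixed level and a single lag. Some growth in $1/\alpha$ is unavoidable for intervals of this form. If $\delta=0$ and all $X_s$ equal one standard normal variable $g$, then $\widetilde\sigma=(8/3)^{1/2}g^2$, and coverage forces $\lambda\ge c\alpha^{-2}$ for small $\alpha$. We do not claim that the factor $\log|\mathcal K|$ is optimal, and we do not characterize all models that attain the bound of Theorem 3.1.

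## 6 Proofs

We use standard facts about Gaussian polynomials: Isserlis' formula, Wick products, hypercontractivity and the Poincaré inequality. See, for example, Janson (1997).

### Proof of Theorem 2.1

Let $\mathbb S$ be the space of symmetric matrices with inner product $\operatorname{tr}(AB)$. Let $F_1,\dots,F_d$ be an orthonormal basis, where $d=n(n+1)/2$. For a subspace $\mathcal N\subset\mathbb S$ of dimension at most $p$, let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Define

$$
B=\Pi\sum_{a=1}^d\epsilon_aF_a,\tag{6.1}
$$

where the $\epsilon_a$ are independent symmetric signs. Then $B\perp\mathcal N$, $\boldsymbol EB=0$ and $\|B\|_F\le\sqrt d$. If $(G_j)$ is an orthonormal basis of $\mathcal N$, then for $\xi\in\mathbb R^n$

$$
\boldsymbol E(\xi^\top B\xi)^2=\|\Pi(\xi\xi^\top)\|_F^2=|\xi|^4-\sum_j(\xi^\top G_j\xi)^2.\tag{6.2}
$$

*One step.* Let $\epsilon$ be another symmetric sign and let $0<h\le1/(2\sqrt d)$. We claim that

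$$
\big\|\boldsymbol E\boldsymbol P_{I+hB}-\boldsymbol E\boldsymbol P_{(1+h\epsilon)I}\big\|\le\frac{\sqrt{24p}}{16}\,h^2+c_nh^3,\tag{6.3}
$$

where $c_n$ depends only on $n$, and in particular not on $\mathcal N$.

Let $\varphi_V$ be the density of $\boldsymbol P_V$, let $\varphi=\varphi_I$, and write $\partial_A=\sum_{a,b}A_{ab}\partial_a\partial_b$. The heat equation gives

$$
\frac{d^j}{dh^j}\varphi_{I+hA}=2^{-j}\partial_A^j\varphi_{I+hA}.
$$

For $\|A\|_F\le\sqrt d$, the eigenvalues of $I+hA$ stay in $[1/2,3/2]$. The third derivative is therefore bounded in $L^1$ by a constant depending only on $n$. Taylor's formula yields

$$
\varphi_{I+hA}=\varphi+\frac h2\,\partial_A\varphi+\frac{h^2}8\,\partial_A^2\varphi+O_n(h^3)\qquad\text{in }L^1,
$$

uniformly over these $A$.

Apply this with $A=B$ and with $A=\epsilon I$, and take expectations. The first order terms vanish. A differential operator with constant coefficients is determined by its symbol, so (6.2) gives

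$$
\boldsymbol E\,\partial_B^2=\partial_I^2-\sum_j\partial_{G_j}^2 .
$$

The two mixture densities thus differ by $(h^2/8)\sum_j\partial_{G_j}^2\varphi+O_n(h^3)$.

The function $\varphi^{-1}\sum_j\partial_{G_j}^2\varphi$ is the fourth order Wick polynomial with coefficient tensor $\sum_jG_j\otimes G_j$. By orthonormality, this tensor has squared Euclidean norm $\dim\mathcal N\le p$. Symmetrization does not increase the norm, so the polynomial has second moment at most $4!\,p$ under $\varphi$. By the Cauchy–Schwarz inequality,

$$
\Big\|\sum_j\partial_{G_j}^2\varphi\Big\|_{L^1}\le\sqrt{24p}.
$$

Total variation is half the $L^1$ distance, and (6.3) follows.

*The walk.* Take a large integer $N$ and put $h^2=\tau/N$. Start at $W_0=D$. Given $W_j$, let $B_{j+1}$ be defined by (6.1), with new independent signs and with

$$
\mathcal N=\operatorname{span}\{W_j^{1/2}H_iW_j^{1/2}:i\le p\}.
$$

Set

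$$
W_{j+1}=W_j^{1/2}(I+hB_{j+1})W_j^{1/2}.
$$

Each $W_j$ is positive semidefinite and takes finitely many values. The functionals are preserved, because

$$
\operatorname{tr}(H_iW_{j+1})-\operatorname{tr}(H_iW_j)=h\operatorname{tr}\big(W_j^{1/2}H_iW_j^{1/2}B_{j+1}\big)=0.
$$

*Comparison.* Let $S_j=\prod_{i\le j}(1+h\epsilon_i')$, where the signs $\epsilon_i'$ are independent of each other and of the walk. Put

$$
\nu_j=\boldsymbol E\boldsymbol P_{S_{N-j}W_j},\qquad j=0,\dots,N.
$$

Condition on $W_j$ and $S_{N-j-1}$. The conditional versions of $\nu_{j+1}$ and $\nu_j$ are the images of the two measures in (6.3) under the same map $x\mapsto S_{N-j-1}^{1/2}W_j^{1/2}x$. Neither mapping nor mixing increases total variation. Summing over $j$ gives

$$
\big\|\boldsymbol E\boldsymbol P_{W_N}-\boldsymbol E\boldsymbol P_{S_ND}\big\|=\|\nu_N-\nu_0\|\le\frac{\sqrt{24}}{16}\,\tau\sqrt p+c_n\tau h.
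$$

By the central limit theorem, $\log S_N$ converges in law to $N(-\tau/2,\tau)$. The map $s\mapsto\boldsymbol P_{sD}$ is continuous in total variation on $(0,\infty)$. Skorokhod's representation and dominated convergence then give $\|\boldsymbol E\boldsymbol P_{S_ND}-\boldsymbol E\boldsymbol P_{SD}\|\to0$. Since $\sqrt{24}/16<1/3$, the matrix $W=W_N$ satisfies (2.1) for large $N$. ∎

### Proof of Theorem 3.1

Apply Theorem 2.1 to $D$ and the coordinates of $\Lambda$, with $\tau=\gamma/(10\sqrt p)$. Every value of $V_0-D+W$ is positive semidefinite and has the same image under $\Lambda$ as $V_0$. It therefore lies in $\mathcal M$ and has target $\theta_0=\theta(V_0)$.

Convolving both mixtures in (2.1) with $\boldsymbol P_{V_0-D}$ gives

$$
\big\|\boldsymbol E\boldsymbol P_{V_0-D+W}-\boldsymbol E\boldsymbol P_{V_{S-1}}\big\|\le\gamma/30.
$$

Under the first mixture, $\mathcal C$ contains $\theta_0$ with probability at least $1-\alpha$. Hence

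$$
\boldsymbol E\,\boldsymbol P_{V_{S-1}}(\theta_0\in\mathcal C)\ge1-\alpha-\gamma/30.\tag{6.4}
$$

Put $x=\gamma\sqrt\tau/2$ and $y=p^{-1/4}/2$, and let $G=\{x\le|S-1|\le y\}$. We have $\boldsymbol ES=1$ and $\operatorname{Var}S=e^\tau-1\le1.06\,\tau$. Chebyshev's inequality gives

$$
\boldsymbol P(|S-1|>y)\le0.43\,\gamma.
$$

The density of $\log S$ is at most $(2\pi\tau)^{-1/2}$, and $\log\frac{1+x}{1-x}\le2.2\,x$ for $x\le1/2$. Therefore

$$
\boldsymbol P(|S-1|<x)\le x/\sqrt\tau=\gamma/2.
$$

On $G$, the matrix $V_{S-1}$ belongs to $\mathcal M$, so $\mathcal C$ misses $\theta(V_{S-1})$ with probability at most $\alpha$. An interval containing both this value and $\theta_0$ has length at least $bx$. Together with (6.4), this gives

$$
\boldsymbol E\big[\mathbf 1_G\,\boldsymbol P_{V_{S-1}}(|\mathcal C|\ge bx)\big]\ge1-2\alpha-(1/30+0.93)\gamma>1-2\alpha-\gamma.
$$

Some $u$ with $|u|\le y$ thus satisfies $\boldsymbol P_{V_u}(|\mathcal C|\ge bx)\ge1-2\alpha-\gamma$. Finally,

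$$
x=\frac{\gamma^{3/2}p^{-1/4}}{2\sqrt{10}}\ge\frac{\gamma^{3/2}p^{-1/4}}7. \qquad ∎
$$

### Proof of Corollary 3.2

The entries with $0\le t-s<m$, together with the target, are at most $nm+1\le2nm$ functionals. Take $p=2nm$.

Let $E_k$ have entries $\frac12(\mathbf 1_{\{s-t=k\}}+\mathbf 1_{\{t-s=k\}})$, so that $\|E_k\|_\infty\le1$. The Toeplitz matrix $D=\mu(I+E_k)/2$ satisfies $0\preceq D\preceq\mu I\preceq V_0$. Its entries at lag $k$ are at least $\mu/4$. Theorem 3.1 applies with $b=\mu/4$, and $28\cdot2^{1/4}<34$. ∎

### Proof of Proposition 4.1

Since $8L<n$, we have $7nw/8\le Z\le nw$. It follows that

$$
K_a\le\frac8{7w},\qquad\frac1{2n}\le\mu_s\le\frac8{7n},\qquad|J|=n-4L>\frac n2.\tag{6.5}
$$

The identity $\operatorname{Var}(\widetilde r)=2\sum_{s,t}\mu_s\mu_tr_{s,t}^2$ now gives the first assertion.

For $|s-t|<m$, write $r_{s,t}=\overline r_{t-s}+e_{s,t}$. Then $|e_{s,t}|\le\Delta$, and these errors sum to zero along each diagonal. Put $\Gamma=\sum_aK_a\overline r_a^{\,2}$.

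*The statistic $T$.* Isserlis' formula gives

$$
\boldsymbol ET=\frac1Z\sum_{|s-t|\le L}r_{s,s}r_{t,t}+\frac2Z\sum_{|s-t|\le L}r_{s,t}^2.
$$

The second term lies in $[2\Gamma,2\Gamma+2\Delta^2]$. A uniformly chosen pair with $|s-t|\le L$ has both marginals equal to $(\mu_s)$. The first term therefore differs from $(\boldsymbol E\widetilde r)^2$ by the covariance of $r_{s,s}$ and $r_{t,t}$ for such a pair, which is at most $\Delta^2$ in absolute value. Thus

$$
\big|\boldsymbol E(\widetilde r^{\,2}-T)-\operatorname{Var}(\widetilde r)+2\Gamma\big|\le3\Delta^2.\tag{6.6}
$$

*The statistic $R$.* Fix $a,b$, and write $i=s+a+b$ and $j=s+a-b$. By Isserlis' formula, the bracket in the definition of $R$ has expectation

$$
r_{s,s+a}\,r_{s+b,i}+r_{s,s+b}\,r_{s+a,i}+r_{s,i}\,(r_{s+a,s+b}-r_{s,j})+\tfrac12(r_{i,i}-r_{s,s})\,r_{i,j}.\tag{6.7}
$$

All lags here are at most $2L<m$. The factors of the first product both have lag $|a|$, and those of the second both have lag $|b|$. Each difference in parentheses is between two entries of the same lag.

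As $s$ runs through $J$, each entry in (6.7) runs through all but at most $4L$ entries of its diagonal. The average of the corresponding error $e$ is therefore at most $\eta\Delta$ in absolute value, where

$$
\eta=8L/n\le2\sqrt{w/n}.
$$

The last inequality uses $\eta<1$ and $\eta\le4w/n$. Expanding (6.7), we see that its average over $J$ differs from $\overline r_a^{\,2}+\overline r_b^{\,2}$ by at most

$$
5\Delta^2+\eta\Delta\big(2|\overline r_a|+2|\overline r_b|+2|\overline r_{a+b}|+|\overline r_{2b}|\big).
$$

Under the weights $K_aK_b$, each of $a$, $b$, $a+b$ and $2b$ takes any given value with probability at most $8/(7w)$. Moreover,

$$
\frac{3n}4\sum_{|k|\le2L}\overline r_k^{\,2}\le\sum_{|k|\le2L}(n-|k|)\,\overline r_k^{\,2}\le n^2\varrho^2.
$$

By the Cauchy–Schwarz inequality, each of the four absolute values has weighted mean at most $\varrho\sqrt{32n/(21w)}$. Since $14\sqrt{32/21}<18$, we obtain

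$$
|\boldsymbol ER-2\Gamma|\le5\Delta^2+18\Delta\varrho.
$$

Combining this with (6.6) completes the proof. ∎

### Proof of Proposition 4.2

Put $q=4Q+1330\,\delta^2\widehat r_0^{\,2}$. Use Proposition 4.1, the bound $18\Delta\varrho\le\varrho^2/4+324\Delta^2$ and the inequality $\boldsymbol E\widehat r_0^{\,2}\ge\overline r_0^{\,2}$. They give

$$
\boldsymbol E|q|\ge\boldsymbol Eq\ge\varrho^2-1328\,\Delta^2+1330\,\Delta^2\ge\varrho^2+\Delta^2.
$$

We use the comparison lemma of Nazarov, Sodin and Volberg (2001, §2), in the form for log-concave measures provided by the remark ending their §1. For a polynomial $q$ of degree at most four in a standard Gaussian vector, it states that

$$
\boldsymbol P\big(|q|\ge(4z)^4c\big)\le\boldsymbol P(|q|\ge c)^z,\qquad c>0,\ z\ge1.
$$

It applies here because $X=V^{1/2}g$ with $g$ standard Gaussian.

Let $\beta=\boldsymbol P(|q|<c)$, and suppose that $\beta>0$. Integrating the tail gives

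$$
\boldsymbol E|q|\le256\,c\Big(1+\int_1^\infty4z^3e^{-\beta z}\,dz\Big)\le256\,c\,(1+24\beta^{-4})\le6400\,c\,\beta^{-4}.
$$

Take $c=\varepsilon(\varrho^2+\Delta^2)$; the case $V=0$ is trivial. Then $\beta^4\le6400\,\varepsilon\le9^4\varepsilon$. ∎

### Proof of Proposition 4.3

We have $\varrho^2\le M^2/n$, $\Delta\le\delta M$ and $\boldsymbol E\widehat r_0^{\,2}\le3M^2$. Proposition 4.1 gives $|\boldsymbol EQ|\le CM^2(n^{-1}+\delta^2)$. It remains to bound the variance of $Q$.

The Poincaré inequality gives

$$
\operatorname{Var}Q\le M\sum_t\boldsymbol E(\partial_tQ)^2,
$$

where $\partial_t$ denotes the derivative with respect to $X_t$. We show that

$$
\|\partial_tQ\|_{L^2}\le Cn^{-1}M^{3/2}\big(w^{-1/2}+\delta\big).\tag{6.8}
$$

This suffices. Indeed, $w\ge m/8$, so (6.8) yields

$$
(\operatorname{Var}Q)^{1/2}\le CM^2\big((nm)^{-1/2}+\delta n^{-1/2}\big),
$$

while $\delta n^{-1/2}\le\delta^2+n^{-1}$ and $n^{-1}\le(nm)^{-1/2}$.

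*The terms $\widetilde r^{\,2}-T$.* Let $U_t$ be the average of $X_s^2$ over the available indices with $|s-t|\le L$. Then

$$
\partial_t(\widetilde r^{\,2}-T)=4\mu_tX_t(\widetilde r-U_t).
$$

The quadratic form $\widetilde r-U_t$ has mean at most $2\Delta$ in absolute value. Its coefficient matrix has Frobenius norm at most $Cw^{-1/2}$. By hypercontractivity, its $L^4$ norm is at most $CM(w^{-1/2}+\delta)$. Hölder's inequality and (6.5) give the bound (6.8) for this part.

*The term $R$.* Differentiate each of the four factors in each of the three monomials. This expresses $|J|\,\partial_tR$ as a linear combination, with bounded coefficients, of twelve cubic forms

$$
Y=\sum_{|a|,|b|\le L}c_{ab}\,X_{t+l_1}X_{t+l_2}X_{t+l_3},\qquad0\le c_{ab}\le K_aK_b.
$$

Here $l_1,l_2,l_3$ are linear forms in $(a,b)$. The coefficient $c_{ab}$ vanishes when the corresponding base point $s$ is outside $J$. In each triple at least one form is nonzero. The only triples containing the zero form are $(0,a+b,a-b)$ and $(0,0,-2b)$.

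We prove that $\|Y\|_{L^2}\le CM^{3/2}w^{-1/2}$, using the decomposition

$$
X_iX_jX_k={:}X_iX_jX_k{:}+r_{i,j}X_k+r_{i,k}X_j+r_{j,k}X_i.
$$

A nonzero linear form takes each value at most $w$ times on the grid $|a|,|b|\le L$. After equal index triples are collected, the coefficient array of $Y$ therefore has entries at most $C/w$ and sum at most one. Its squared Euclidean norm is at most $C/w$. Hence the Wick part of $Y$ has second moment at most $CM^3/w$.

Up to the order of the indices, each of the three remaining parts has the form

$$
\sum_{a,b}c_{ab}\,r_{t+l_1,t+l_2}\,X_{t+l_3}.
$$

If $l_3\ne0$, its coefficient vector has entries at most $CM/w$ in absolute value, and $\ell^1$ norm at most $M$. Its variance is then at most $CM^3/w$.

If $l_3=0$, this part equals $X_t$ multiplied by one of the sums

$$
\sum_{a,b}c_{ab}\,r_{t+a+b,\,t+a-b},\qquad\sum_{a,b}c_{ab}\,r_{t,\,t-2b}.
$$

Each row of $V$ has Euclidean norm at most $M$, so any $2w$ entries of a row have absolute sum at most $M\sqrt{2w}$. The first sum involves distinct entries of a block of side at most $2w$, with weights at most $C/w^2$. The second involves at most $w$ entries of one row, with total weight at most $C/w$ on each. Both sums are thus at most $CMw^{-1/2}$ in absolute value.

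This proves the bound on $Y$. Since $|J|>n/2$, (6.8) follows. ∎

### Proof of Theorem 5.1

The case $V=0$ is trivial, so let $V\ne0$. Apply Proposition 4.2 with $\varepsilon=(\alpha/18)^4$. With probability at least $1-\alpha/2$,

$$
\max(\varrho,\Delta)\le(18/\alpha)^2\,\widetilde\sigma.\tag{6.9}
$$

With $A_k=E_k/(n-k)$, we have $\widehat r_k=X^\top A_kX$ and $\|A_k\|_\infty\le2/n$. Diagonalization gives

$$
\widehat r_k-\overline r_k=\sum_i\kappa_i(g_i^2-1),
$$

where the $g_i$ are independent standard normal variables and

$$
\Big(\sum_i\kappa_i^2\Big)^{1/2}=\|V^{1/2}A_kV^{1/2}\|_F\le\|A_k\|_\infty\|V\|_F\le2\varrho.
$$

For $|z|\le1/4$ one has $\log\boldsymbol Ee^{z(g_i^2-1)}\le2z^2$. Consequently,

$$
\boldsymbol E\exp\{\pm(\widehat r_k-\overline r_k)/(8\varrho)\}\le e^{1/8},\qquad\boldsymbol P\big(|\widehat r_k-\overline r_k|>8x\varrho\big)\le3e^{-x}.
$$

Take $x=\log(6|\mathcal K|/\alpha)>1$. With probability at least $1-\alpha/2$, we have $|\widehat r_k-\overline r_k|\le8x\varrho$ for all $k\in\mathcal K$. Also $|r_{s,s+k}-\overline r_k|\le\Delta$ for $k<m$. Since $8x\varrho+\Delta\le9x\max(\varrho,\Delta)$, the coverage statement follows from (6.9).

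The bound on the expected length follows from Proposition 4.3 and Jensen's inequality. ∎

### Proof of Theorem 5.2

The upper bounds follow from Theorem 5.1 with $M=2$.

Put $\gamma=(1-2\alpha)/2$. Apply Corollary 3.2 to $\mathcal M(m,\delta)$ with $V_0=I$ and $\mu=1$. The resulting Toeplitz matrix belongs to $\mathcal B$. For both targets this gives

$$
\ell(\theta)\ge\gamma^{5/2}(nm)^{-1/4}/34.
$$

It remains to obtain the term $\delta$ in (i). Let $V_1$ be obtained from $I$ by adding $h=\gamma\delta/2$ to the entry $(s,s+k)$ and, if $k>0$, to the symmetric entry. Then $V_1\in\mathcal M(m,\delta)$.

The Kullback–Leibler divergence of $\boldsymbol P_{V_1}$ from $\boldsymbol P_I$ is at most $h^2$. Pinsker's inequality gives $\|\boldsymbol P_{V_1}-\boldsymbol P_I\|\le\gamma$. Under $\boldsymbol P_I$, an interval of level $1-\alpha$ therefore contains both target values with probability at least $1-2\alpha-\gamma=\gamma$. Hence $\ell(r_{s,s+k})\ge\gamma^2\delta/2$. The larger of the two lower bounds is at least half their sum, which proves (i). ∎

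### Proof of Corollary 5.3

If $p\ge n$, take $m=\lfloor p/n\rfloor$, $\mathcal M=\mathcal M(m,0)$ and $\theta=\overline r_0$. This pair is determined by at most $nm\le p$ functionals, and $nm\ge p/2$. Theorem 5.1 gives the required interval.

If $p<n$, require only that the first $p$ variances are equal, and let $\theta$ be their common value. Apply Theorem 5.1 to these $p$ coordinates with $m=1$ and $\delta=0$. ∎
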